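# How Many Instances Does Margin Distribution Clustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal margin distribution clustering (ODMC) scores a hyperplane by the margins of all instances. It penalizes margins below a target and, with weight $\nu$, margins above it, ignoring deviations smaller than a tolerance $\theta$. We ask how many weighted instances are needed to reproduce this score for every hyperplane, up to a factor $1\pm\varepsilon$. For $\theta=0$ and $0<\nu\le1$, we prove that the worst-case answer in dimension $d$ is $d^2/(\nu\varepsilon^2)$, up to logarithmic factors in these three parameters. The upper bound is independent of the number of instances and makes no assumption on the data. The lower bound holds for small $\varepsilon$ once $d$ is polylogarithmic in $1/(\nu\varepsilon)$. If $\theta>0$ or $\nu=0$, there are planar data sets from which no instance can be removed. Our bounds also determine the coreset size of real phase retrieval with the amplitude loss.

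## Introduction

Margin based clustering looks for the labeling of a data set that a linear classifier separates best. Maximum margin clustering (MMC) (Xu et al. 2005) judges a labeling by its smallest margins. ODMC (Zhang and Zhou 2018) also penalizes large margins, so as to control the margin variance.

The usual intuition is that the minimum margin rests on a few support vectors, while the margin distribution rests on the whole data set. Indeed, ODMC has a tolerance $\theta$ in order to restore sparsity. However, the support vectors depend on the labeling, and clustering has to compare many labelings. It is therefore natural to ask for a *coreset*, i.e., one weighted subset that gives nearly the right loss for every hyperplane.

Earlier work on such questions falls into three groups. The first assumes that labels are known. Least squares has coresets of size $O(d/\varepsilon^2)$ (Batson, Spielman, and Srivastava 2012). Jambulapati et al. (2024) obtained nearly this size for many losses that increase with the distance from a single target. Other results rely on a regularizer (Alishahi et al. 2026) or accelerate supervised margin distribution learning (Tan, Zhang, and Wang 2019). The clustering loss has two targets, one for each label, and is not covered by these results.

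The second group fits data by several flats. Coresets can fail to exist for two arbitrary planes (Har-Peled 2004). For integer data, the bound of Tukan et al. (2022) is exponential in $d$ when the flats are hyperplanes, and it grows with the number $m$ of instances and the size of the coordinates.

The third group treats regression through a Lipschitz link, such as the absolute value. Li and Tai (2025) need only $\tilde O(d/\varepsilon^2)$ samples, but incur an additive error. On well clustered data that error is of order $\varepsilon m$, which can be arbitrarily larger than the loss.

In this paper, we determine the worst-case coreset size up to logarithmic factors.

| Setting | Coreset size |
|---|---|
| Labels known, $\theta=0$, $\nu=1$ | $O(d/\varepsilon^2)$, by least squares |
| Labels unknown, $\theta=0$, $0<\nu\le 1$ | $\tilde\Theta(d^2/(\nu\varepsilon^2))$, Theorems 1 and 3 |
| Labels unknown, $\theta>0$ or $\nu=0$ | $m$, Proposition 1 |

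Thus the usual intuition is reversed. The penalty on large margins makes the data compressible, at a cost inversely proportional to its weight, and the tolerance destroys this property. Theorem 1 is an existence result. We also give a polynomial time construction, with an extra factor $\varepsilon^{-2}$ and logarithms of $m$.

We start with preliminaries, then prove the upper bounds and the lower bounds, and close with open questions.

## Preliminaries

### The clustering loss

Let $x_1,\dots,x_m$ be feature vectors whose kernel matrix $K$ has rank at most $d$. Let $0\le\theta<1$ and $0\le\nu\le1$. In ODMC, the best label for $x_i$ given $w$ is the sign of $w^\top x_i$. With these labels the objective becomes

$$\frac12\|w\|^2+\frac{\lambda}{m(1-\theta)^2}\sum_{i=1}^m\ell(w^\top x_i),\qquad \ell(t)=(1-\theta-|t|)_+^2+\nu\,(|t|-1-\theta)_+^2 .$$

The case $\nu=0$ is MMC with the squared hinge loss. For $0<\varepsilon<1/2$, an *$\varepsilon$-coreset* is a vector $c\in\mathbb R^m_{\ge0}$ such that

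$$\Big|\sum_i(c_i-1)\,\ell(w^\top x_i)\Big|\le\varepsilon\sum_i\ell(w^\top x_i)\quad\text{for all }w.$$

Its size is its number of nonzero entries. A coreset preserves the objective for every $\lambda$ and under any constraint on $w$, for example that the induced clusters be balanced. We do not treat constraints that force a label to disagree with the sign of $w^\top x_i$.

For the upper bounds we take $\theta=0$ and $\nu>0$, and use a formulation that is closed under reweighting. We are given a subspace $U\subseteq\mathbb R^n$ of dimension at most $d$ and a positive vector $b\in\mathbb R^n$. For $t\in\mathbb R^n$, define, with coordinatewise operations,

$$r(t)=|t|-b,\qquad \varrho(r)=(-r)_++\sqrt\nu\,r_+,\qquad F(t)=\sum_i\varrho(r_i(t))^2. \tag{1}$$

A coreset must preserve $F$ on $U$. ODMC is the case $U=\{(w^\top x_i)_i\}$ and $b=\mathbf 1$. Giving term $i$ the weight $c_i$ multiplies coordinate $i$ of both $U$ and $b$ by $\sqrt{c_i}$.

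We may ignore vectors with $r(t)=0$. The *scale* of any other $t$ is the number $S(t)\in2^{\mathbb Z}$ with $S(t)/2<\|r(t)\|\le S(t)$. Its *lift* at scale $S$ is

$$q^S(t)_i=\frac{t_i^2-b_i^2}{S\max(b_i,S)}.$$

The leverage score $\tau_i$ is the $i$-th diagonal entry of the orthogonal projector onto $U$. Thus $\sum_i\tau_i\le d$, and $|u_i|\le\sqrt{\tau_i}\|u\|$ for $u\in U$. Throughout, $C$ denotes absolute constants, $n$ is larger than an absolute constant, $\operatorname{sign}(0)=1$, $\odot$ is the entrywise product, and

$$\Lambda=\log\frac{2d}{\nu\varepsilon}.$$

### Covering numbers

Let $B_p$ be the unit ball of $\ell_p$, and let $N_p(Z,\delta)$ be the number of $\ell_p$ balls of radius $\delta$ needed to cover $Z$. We use four standard facts (Pisier 1981; Ledoux and Talagrand 1991). Here $L$ is a matrix with at most $n$ rows and columns.

- **Volume bound.** The unit ball of a $k$-dimensional normed space is covered by $(1+2/\delta)^k$ balls of radius $\delta$.
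- **Maurey's lemma.** If the columns of $L$ have norm at most $a$, then $\log N_2(LB_1,\delta)\le\lceil a^2/\delta^2\rceil\log(2n+1)$.
- **Dual Sudakov inequality.** If the rows of $L$ have norm at most $a$, then $\log N_\infty(LB_2,\delta)\le Ca^2\delta^{-2}\log n$.
- **Dudley's inequality.** If $0\in Z\subseteq\mathbb R^n$, $\delta_0>0$ and $\chi$ is a uniformly random sign vector, then
$$\mathbb E\sup_{z\in Z}|\chi^\top z|\le C\delta_0\sqrt n+C\int_{\delta_0}^\infty\sqrt{\log N_2(Z,\delta)}\,d\delta .$$

For $I\subseteq[n]$, call a set $\mathcal R\subseteq[-a,a]^I$ *$a$-thin* if

$$\log N_\infty(\mathcal R,\delta)\le(a/\delta)^2\log n\quad\text{for all }\delta\ge1/n .$$

Deleting coordinates preserves thinness, and a union of at most $n^2$ sets that are $a$-thin is $2a$-thin.

## Coresets for margin distribution clustering

We show that the normalized residuals become thin once half of the instances are set aside. The other instances can then be subsampled at random, following the entropy method of Bourgain, Lindenstrauss, and Milman (1989).

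Squaring removes the unknown labels, since the vectors $(t_i^2-b_i^2)_i$ span only $O(d^2)$ dimensions. Jansen and Pieterse (2019) use such polynomial lifts for Boolean constraints. Two obstacles remain here. The lift must be normalized separately at each of infinitely many scales, and $|t_i|$ is not a Lipschitz function of $t_i^2$ near the decision boundary. We first avoid both obstacles and then remove them by a counting argument.

### A single scale

Define the clipped residual by $r^\kappa_i(t)=\max(|t_i|,\kappa b_i)-b_i$.

**Lemma 1.** *Let $V\subseteq\mathbb R^n$ be a subspace, $S>0$, $\sigma\in[1/n,1]$ and $\kappa\in[5/n,1/2]$. One can compute in polynomial time a set $P\subseteq[n]$ with $|P|\le C\sigma^{-1}\dim V\log n$ such that, for $I=[n]\setminus P$, the set*

$$\big\{r^\kappa(t)_I/S:\ t\in\mathbb R^n,\ \|r(t)\|\le3S,\ \operatorname{dist}(q^S(t),V)\le n^{-4}\big\}$$

*is $C\sqrt\sigma/\kappa$-thin.*

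*Proof.* Rescale so that $S=1$. Split the coordinates into $O(\log n)$ classes: a top class where $b_i\ge1$, a bottom class where $b_i<n^{-1/2}$, and middle classes within which $b_i$ varies by a factor of at most 2. Let $V'\supseteq V$ be the direct sum of the restrictions of $V$ to the classes.

We reweight the coordinates, adapting an idea of Cohen et al. (2015). Start from $\omega=\mathbf 1$, and let $\Pi$ be the orthogonal projector onto $\operatorname{diag}(\sqrt\omega)V'$. While some $i$ has $\omega_i\Pi_{ii}>\sigma$, halve $\omega_i$ and update $\Pi$. Each weight is halved $O(\log n)$ times. Let $P$ be the set of coordinates whose weight has changed.

If $v_i$ are the rows of a basis matrix of $V'$, then $\Pi_{ii}=\omega_iv_i^\top(\sum_k\omega_kv_kv_k^\top)^{-1}v_i$. Halving $\omega_i$ therefore decreases $\Pi_{ii}$ by a factor of at most 2, and decreases no other diagonal entry. At the end, every $i\in P$ has $\Pi_{ii}>\sigma/2$. Hence $|P|\le2\dim V'/\sigma$.

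Put $L=\Pi\operatorname{diag}(\sqrt\omega)$, and let $\Pi_I$ consist of the rows of $\Pi$ indexed by $I$. Both matrices are block diagonal with respect to the classes and have operator norm at most 1. The columns of $L$ and the rows of $\Pi_I$ have norm at most $\sqrt\sigma$. Moreover, $\Pi_ILz=z_I$ for $z\in V'$.

Let $\beta_i$ be 1 on the top class, 0 on the bottom class, and the minimum of $b$ on each middle class. Since $t_i^2-b_i^2=2b_ir_i+r_i^2$ and $\|r\|\le3$, we can write

$$q^1(t)=\beta\odot\alpha+\gamma,\qquad\|\alpha\|_2\le15,\quad\|\gamma\|_1\le15 .$$

Here $\gamma=0$ on the top class, $\gamma_i=r_i^2$ on the middle classes, and $\alpha=0$ on the bottom class. Put $u=\Pi_IL\alpha$ and $v=\Pi_IL\gamma$. Then

$$\|q^1(t)_I-\beta_I\odot u-v\|_\infty\le2n^{-4},\qquad\|u\|_\infty\le15\sqrt\sigma,\qquad\|v\|_\infty\le15\sigma,$$

and $v$ vanishes on the top class.

Suppose that two vectors $t,t'$ give $\|u-u'\|_\infty\le\delta$ and $\|v-v'\|_\infty\le\delta^2$, where $\delta\ge n^{-2}$. Then $|t_i^2-t_i'^2|\le5(b_i\delta+\delta^2)$ for $i\in I$. Clipping does not increase this difference of squares. So $\Delta=|r^\kappa_i(t)-r^\kappa_i(t')|$ satisfies

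$$\Delta\max(2\kappa b_i,\Delta)\le5(b_i\delta+\delta^2),\qquad\text{and hence}\qquad\Delta\le5\delta/\kappa. \tag{2}$$

Taking $t'=b$ and $\delta=15\sqrt\sigma$ gives $\|r^\kappa(t)_I\|_\infty\le75\sqrt\sigma/\kappa$.

Now let $n^{-2}\le\delta\le15\sqrt\sigma$. Cover the vectors $u$ by cubes of radius $\delta/2$, using the dual Sudakov inequality. Cover the vectors $L\gamma$ by Euclidean balls of radius $\delta$, using Maurey's lemma. Cover the image of each such ball under $\Pi_I$ by cubes of radius $\delta^2/2$, using the dual Sudakov inequality again. Each of the three covers has at most $\exp(C\sigma\delta^{-2}\log n)$ members, so Eq. (2) completes the proof. □

### All scales and the decision boundary

The next lemma is the main step. After a small perturbation, all scales together use only about $d^2$ lifted dimensions, and few instances can come near the decision boundary while contributing much to the loss.

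**Lemma 2.** *Let $d^2\le n$ and $\zeta\in[1/n,1]$. There are subspaces $V_S$ for $S\in2^{\mathbb Z}$ and a set $J\subseteq[n]$ with*

$$\sum_S\dim V_S\le Cd^2\log^2n,\qquad|J|\le Cd\zeta^{-2}\log^3n,$$

*such that for every $t\in U$ of scale $S$ there is $\hat t\in U$ satisfying:*

- *(a) $\|\hat t-t\|\le2S$;*
- *(b) $\operatorname{dist}(q^S(\hat t),V_S)\le n^{-4}$;*
- *(c) if $i\notin J$ and $|\hat t_i|<b_i/2$, then $b_i<\zeta S$.*

The proof counts subset sums, a device also used to sparsify Cayley graphs (Hsieh et al. 2025). The additional point is that sums of labels are integers. They can be recovered exactly at one scale and passed to the next without accumulating error.

*Proof.* Let $\Gamma$ be a power of two in $[n^{10},2n^{10})$.

**Step 1: rounding.** For a scale $S$, put

$$H_S=\{i:b_i\ge\Gamma S\},\qquad T=T_S=\{i:S/\Gamma^2\le b_i<\Gamma S\}.$$

The quadratic form $\|u_T\|^2$ on $U$ has eigenvalues in $[0,1]$ and trace $\sum_{i\in T}\tau_i$. Let $Q$ be the orthogonal projector onto its eigenspaces with eigenvalue above $1/2$, and let $d_S=\operatorname{rank}Q$. For $u\in U$,

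$$\|Qu\|^2\le2\|u_T\|^2,\qquad\|u-Qu\|^2\le2\|u_{T^c}\|^2 .$$

So the map $u\mapsto(u_{T^c},Qu)$ has a linear left inverse $R$, with values in $U$ and norm at most $\sqrt2$.

Let $t\in U$ have scale at most $S$, and let $y=\operatorname{sign}(t)$. Let $\tilde t\in\mathbb R^{T^c}$ equal $b_iy_i$ on $H_S$ and 0 elsewhere. Define

$$f=R(\tilde t,0),\qquad g=R(0,Qt),\qquad\hat t^S=f+g .$$

Thus $f$ is a fixed linear function of the labels $y_{H_S}$, and $g$ lies in a fixed subspace $G_S$ of dimension at most $d_S$. Also $\|g\|\le2\|t_T\|\le n\Gamma S$, and

$$\|\hat t^S-t\|\le\sqrt2\,\|\tilde t-t_{T^c}\|\le\sqrt2\big(\|r(t)\|+\sqrt n\,S/\Gamma^2\big)\le 2S.$$

Setting $\hat t=\hat t^{S(t)}$ gives (a). The same estimate shows that

$$\|\hat t^S-b\odot y\|_\infty\le nS/\Gamma^2\quad\text{if }S(t)\le S/\Gamma^2. \tag{3}$$

Split the scales into $O(\log n)$ *chains*, each a geometric progression of ratio $\Gamma^2$. A coordinate belongs to at most two sets $T_S$ of a chain, and $d_S\le2\sum_{i\in T_S}\tau_i$. Hence $\sum_Sd_S\le4d$ along each chain. From now on we fix a chain.

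**Step 2: counting.** For vectors $z$ and matrices $Z$, define the norms

$$\|z\|_S=\max_i\frac{|z_i|}{S},\qquad\|Z\|_S=\max_{i,k}\frac{|Z_{ik}|}{S\max(b_i,b_k,S)} .$$

Write $z^{\otimes1}=z$ and $z^{\otimes2}=zz^\top$.

*Claim. Let $j\in\{1,2\}$, and take an indexed family of at most $n^2$ vectors of $U$ with scales in the chain. Its subfamilies can be colored with $\exp(Cd^j\log n)$ colors so that the following holds. Suppose that $\mathcal X\ne\mathcal X'$ have the same color. Let $\xi=1_{\mathcal X}-1_{\mathcal X'}$, and let $S$ be the largest scale in the support of $\xi$. Then*

$$\sum_t\xi_t=0,\qquad\Big\|\sum_t\xi_t\,(\hat t^S)^{\otimes j}\Big\|_S\le\Gamma^{-3}. \tag{4}$$

To prove the claim, consider for each scale $S'$ of the chain the sum

$$\sum_{t\in\mathcal X,\ S(t)\le S'}\big((\hat t^{S'})^{\otimes j}-f^{\otimes j}\big),$$

where $f$ and $g$ are formed at scale $S'$. The summand is $g$ if $j=1$, and $g(\hat t^{S'})^\top+fg^\top$ if $j=2$. So the sum lies in a fixed space of dimension at most $2d^{j-1}d_{S'}$. Since $|g_i|\le n\Gamma S'$ and $|\hat t^{S'}_i|\le b_i+3S'$, its norm $\|\cdot\|_{S'}$ is at most $2n^4\Gamma^2\le\Gamma^3$.

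Partition this ball of radius $\Gamma^3$ into cells of diameter at most $\Gamma^{-3}$. The color of $\mathcal X$ records $|\mathcal X|$ and the cell containing the sum, for every $S'$. By the volume bound, there are at most $(n^2+1)(1+4\Gamma^6)^{8d^j}$ colors.

Equal colors give $\sum_t\xi_t=0$. We show by descending induction over the scales $S'\ge S$ of the chain that

$$\sum_t\xi_t\,(y_{H_{S'}})^{\otimes j}=0. \tag{5}$$

For large $S'$, the set $H_{S'}$ is empty and there is nothing to prove. If Eq. (5) holds at $S'$, then $\sum_t\xi_tf^{\otimes j}=0$ by linearity. Equality of the cells then gives Eq. (4) with $S'$ in place of $S$.

If $S'=S$, we are done. Otherwise, Eq. (3) applies at $S'$ to every $t$ in the support of $\xi$. Let $i,k\in H_{S'/\Gamma^2}$, so that $b_i,b_k\ge S'/\Gamma$. Then

$$|\hat t^{S'}_i/b_i-y_i|\le n/\Gamma,\qquad S'\max(b_i,b_k,S')\le\Gamma^2b_ib_k .$$

For $j=2$, dividing entry $(i,k)$ of Eq. (4) by $b_ib_k$ gives

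$$\Big|\sum_t\xi_ty_iy_k\Big|\le\frac{1+3n^3}{\Gamma}<1 .$$

This integer is therefore zero. For $j=1$, divide entry $i$ by $b_i$ and argue in the same way. So Eq. (5) holds at $S'/\Gamma^2$, and the claim follows.

**Step 3: the subspaces.** For each $S$, repeatedly choose a vector $t\in U$ of scale $S$ whose lift $q^S(\hat t)$ is more than $n^{-4}$ away from the span of the lifts already chosen at that scale. Let $V_S$ be the final span. Then (b) holds.

Suppose that more than $Cd^2\log n$ vectors are chosen along the chain. Keep at most $n^2$ of them, enough that their subfamilies outnumber the colors. The claim with $j=2$ gives a nonzero $\xi$ for which every entry of $\sum_t\xi_tq^S(\hat t^S)$ has absolute value at most $\Gamma^{-3}$.

By Eq. (3), each term of scale below $S$ has entries of absolute value at most $3n/\Gamma^2$. The terms of scale $S$ therefore sum to a vector of norm at most

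$$\sqrt n\,(\Gamma^{-3}+3n^3\Gamma^{-2})<n^{-4}.$$

This contradicts the choice of the last selected among those terms. Summing over the chains gives the bound on $\sum_S\dim V_S$.

**Step 4: the boundary.** Let $J$ consist of those $i$ for which some $t^{(i)}\in U$, of scale $S_i$, satisfies $|\hat t^{(i)}_i|<b_i/2$ and $b_i\ge\zeta S_i$. Then (c) holds. Fix one such vector for each $i\in J$, and let $J_0$ be the part of $J$ for which $S_i$ lies in our chain.

For $i,k\in J_0$ with $S_i=S_k$, let $e_{ik}\in[-1,1]$ be $\hat t^{(k)}_i/b_i$ minus a nearest odd integer. For $S_i\ne S_k$, put $e_{ik}=0$. Then

$$|e_{ii}|>\tfrac12,\qquad\sum_ie_{ik}^2\le\frac{\|r(\hat t^{(k)})\|^2}{\zeta^2S_k^2}\le\frac9{\zeta^2}.$$

Let $\mu=1/(100\log n)$. Sample each element of $J_0$ independently with probability $p=\mu\zeta^2/18$. Then delete every $i$ for which the sum of $e_{ik}^2$ over the sampled $k\ne i$ exceeds $\mu$. The expected number of deletions is at most $9p^2|J_0|/(\mu\zeta^2)=p|J_0|/2$. So there is $J_1\subseteq J_0$ with $|J_1|\ge p|J_0|/2$ and

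$$\sum_{k\in J_1\setminus\{i\}}e_{ik}^2\le\mu\quad\text{for all }i\in J_1 .$$

By Hoeffding's inequality and a union bound, at least half of the subsets $\mathcal X\subseteq J_1$ satisfy

$$\Big|\sum_{k\in J_1\setminus\{i\}}\big(1_{\mathcal X}(k)-\tfrac12\big)e_{ik}\Big|\le\frac1{10}\quad\text{for all }i\in J_1 .$$

Suppose that two such subsets have the same color in the claim with $j=1$. Choose $i$ with $\xi_i\ne0$ and $S_i=S$. By Eq. (4), the number

$$z=\sum_k\xi_k\,(\hat t^{(k)})^S_i/b_i,$$

in which every vector is rounded at scale $S$, satisfies $|z|\le n\Gamma^{-3}$.

On the other hand, $\sum_k\xi_k=0$, so the odd integers nearest to the terms of $z$ add up to an even integer. By Eq. (3), $z$ is within $n^3/\Gamma^2$ of this even integer plus $\sum_k\xi_ke_{ik}$. The last sum has absolute value in $[0.3,1.2]$, which is a contradiction.

Hence $2^{|J_1|-1}\le\exp(Cd\log n)$ and $|J_0|\le Cd\zeta^{-2}\log^2n$. Summing over the chains completes the proof. □

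### Coreset size

We now combine the two lemmas and subsample.

**Lemma 3.** *Suppose that $\sigma=C_1d^2\log^3n/n\le1$, where $C_1$ is a large absolute constant. There is $I\subseteq[n]$ with $|I|\ge n/2$ such that $\mathcal R=\{r(t)_I/S(t):t\in U\}$ is $C\sqrt\sigma$-thin.*

*Proof.* Apply Lemma 2 with $\zeta^2=\sigma/d$. Remove the set $J$, the coordinates with $\tau_i>\zeta^2$, and the sets given by Lemma 1 for each $V_S$ with $\kappa=1/2$. This removes at most $Cd^2\log^3n/\sigma\le n/2$ coordinates. Let $I$ be the rest. By (a) and (c), every $t$ of scale $S$ satisfies

$$\|r(t)_I-r^{1/2}(\hat t)_I\|_\infty\le3\zeta S .$$

At most $n^2$ scales have $V_S\ne0$, and Lemma 1 applies to each of them. If $V_S=0$, then (b) and the inequality $|t_i^2-b_i^2|\ge|r_i|\max(b_i,|r_i|)$ give $\|r(\hat t)\|_\infty\le n^{-2}S$. Thus $\mathcal R$ lies within $\ell_\infty$ distance $4\zeta$ of a $C\sqrt\sigma$-thin set. This gives the required bound on its entries, and the covering bound for $\delta\ge8\zeta$.

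Let $1/n\le\delta<8\zeta$. By Sauer's lemma, $U$ has at most $(n+1)^d$ sign patterns. For a fixed pattern $y$, the vectors $r(t)/S(t)=(y\odot t-b)/S(t)$ lie in the unit ball of a space of dimension at most $d+1$. The volume bound gives

$$\log N_\infty(\mathcal R,\delta)\le Cd\log n\le C\sigma\delta^{-2}\log n.\qquad\square$$

**Lemma 4.** *Let $\mathcal Q\subseteq\mathbb R^n$ consist of vectors with norm in $[1/4,1]$. Suppose that its restriction to $I$ is $a$-thin, with $a\ge n^{-1/2}$. Then, for independent random signs $\chi_i$,*

$$\mathbb E\sup_{r\in\mathcal Q}\frac{\big|\sum_{i\in I}\chi_i\varrho(r_i)^2\big|}{\|\varrho(r)\|^2}\le\frac{Ca\log^{3/2}n}{\sqrt\nu}.$$

*Proof.* Group the vectors by the power of two $\beta\in[\sqrt\nu/4,1]$ for which $\beta/2<\|\varrho(r)\|\le\beta$, and add the zero vector to each group. Since $\varrho$ is 1-Lipschitz, any two vectors of a group satisfy

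$$\|\varrho(r)_I^2-\varrho(r')_I^2\|_2\le2\beta\|r_I-r'_I\|_\infty .$$

Also $\|\varrho(r)^2\|_2\le\beta$. Dudley's inequality with $\delta_0=4\beta/n$ bounds the expected supremum of the numerator over the group by $C\beta a\log^{3/2}n$. Divide by $\beta^2/4$ and sum the geometric series over $\beta$. □

**Theorem 1.** *Let $\theta=0$ and $0<\nu\le1$. Every data set of rank at most $d$ has an $\varepsilon$-coreset of size at most*

$$\frac{Cd^2\Lambda^6}{\nu\varepsilon^2}.$$

*The same holds for Eq. (1) with an arbitrary positive vector $b$.*

*Proof.* Suppose that the current problem has more terms than this bound, say $n$. By Lemmas 3 and 4, there are a set $I$ with $|I|\ge n/2$ and signs $\chi_i$ such that giving each term $i\in I$ the weight $1+\chi_i$ changes $F$ everywhere on $U$ by a factor within $1\pm\varepsilon_n$, where

$$\varepsilon_n=\frac{Cd\log^3n}{\sqrt{\nu n}} .$$

Replacing $\chi$ by $-\chi$ if necessary, at most $3n/4$ terms survive. The new problem again has the form of Eq. (1), so we can repeat until the bound is reached.

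The errors grow geometrically from round to round, and their sum is at most a constant times the last one. It is at most $\varepsilon/2$ if the constant in the theorem is large enough. The product of the factors is then within $1\pm\varepsilon$. □

The case $\nu=1$ has three consequences.

- **Margin variance.** By rescaling $w$ and by continuity, the coreset preserves $\sum_i(|w^\top x_i|-\gamma)^2$ for all $w$ and all $\gamma\ge0$. Taking $w=0$ controls the total weight. Minimizing over $\gamma$ then shows that the margin variance of every hyperplane is preserved up to a factor $1\pm O(\varepsilon)$.
- **Two parallel hyperplanes.** After a constant feature is appended, the same sums give the squared distance cost of every pair of parallel hyperplanes.
- **Phase retrieval.** With general $b$, the theorem applies to the amplitude loss $\sum_i(|a_i^\top w|-b_i)^2$.

### A polynomial time construction

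We do not know how to compute the objects of Lemma 2 efficiently. Algorithm 1 avoids them by using the whole lifted space at each of $O(\log m)$ scales. Let $W$ be the span of $\mathbf 1$ and the columns of $K\odot K$, and let $D=\dim W\le1+d(d+1)/2$. Let $S_0$ be the largest power of two not exceeding $m^{-4}$, and let $S_1$ be the smallest that is at least $m^7$.

**Algorithm 1** Repeated halving for ODMC

1. Set $c\leftarrow\mathbf 1$.
2. While $n=|\operatorname{supp}c|>C_2D\nu^{-1}\varepsilon^{-4}\log^5m$, do the following on $\operatorname{supp}c$.
   - Set $b\leftarrow\sqrt c$ and $\sigma\leftarrow C_1D\log^2m/n$.
   - For each scale $S\in[S_0,S_1]$, compute the set $P_S$ of Lemma 1 for $V_S=\operatorname{diag}(c_i/\max(b_i,S))\,W$.
   - Let $I$ be the complement of $\bigcup_SP_S$. Draw random signs $\chi_i$ for $i\in I$, and negate them all if most are positive.
   - Set $c_i\leftarrow(1+\chi_i)c_i$ for $i\in I$.
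3. Output $c$.

**Theorem 2.** *Let $\theta=0$ and $0<\nu\le1$. For suitable absolute constants $C_1,C_2$, Algorithm 1 uses polynomially many real arithmetic operations. With probability at least $0.9$, it returns an $\varepsilon$-coreset of size $O(D\nu^{-1}\varepsilon^{-4}\log^5m)$.*

*Proof.* In each round $|I|\ge n/2$. So there are at most $\log_{4/3}m$ rounds, and $1\le b_i\le m^2$ throughout. Put $\kappa=\varepsilon/8$. Since $q^S(t)\in V_S$ for all $t\in U$, Lemma 1 applies to every $t$ with scale in $[S_0,S_1]$.

If the scale $S$ of $t$ is outside this range, let $S'$ be the nearer endpoint and put $t'=b+(S'/S)\,r^\kappa(t)$. Then $V_S=V_{S'}$ and $r(t')/S'=r^\kappa(t')/S'=r^\kappa(t)/S$. Expanding $t_i^2-b_i^2=2b_ir_i+r_i^2$ shows that $\|q^{S'}(t')-q^S(t)\|$ is at most $S_0$ if $S<S_0$, and at most $5m^2/S_1$ if $S>S_1$. Both bounds are at most $n^{-4}$, so Lemma 1 applies to $t'$ at scale $S'$.

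Hence $\{r^\kappa(t)_I/S(t):t\in U\}$ is $C\sqrt\sigma/\kappa$-thin. By Lemma 4, one round changes the clipped loss $\|\varrho(r^\kappa(t))\|^2$ by a uniform relative error whose conditional expectation is at most

$$C\kappa^{-1}\sqrt{D\log^5m/(\nu n)} .$$

For large $C_2$, these bounds sum to at most $\varepsilon/100$. By Markov's inequality, the errors sum to at most $\varepsilon/10$ with probability at least $0.9$. Finally, clipping commutes with reweighting and multiplies each term of the loss by a factor in $[(1-\kappa)^2,1]$. The total relative error is therefore at most $\varepsilon$. □

## Lower bounds

We first show that Theorem 1 is tight in all three parameters at once. Then we treat the remaining values of $\theta$ and $\nu$.

### Zero tolerance

The construction stores about $\varepsilon^{-2}$ bits in each cell of an array with about $d/\nu$ rows and $d$ columns. A hyperplane selects a row by cutting through it, and selects columns through the labels it assigns. The use of a cube of logarithmic dimension inside each cell follows Li, Wang, and Woodruff (2021).

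**Theorem 3.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $\theta=0$, $0<\nu\le1$, $\varepsilon\le\varepsilon_0$ and $d\ge C\Lambda^4$. Then there is a data set in $\mathbb R^d$ for which every $\varepsilon$-coreset has size at least*

$$\frac{d^2}{C\nu\varepsilon^2\Lambda^9}.$$

*This holds even if negative weights are allowed.*

*Proof.* Let $h\ge1$ be the largest integer with $\varepsilon h^32^{h/2}\le c_0$, where $c_0$ is a small absolute constant. Put

$$N=2^h,\qquad p=\Big\lfloor\frac d{h+2}\Big\rfloor,\qquad A=\Big\lceil\frac p{\nu\Lambda}\Big\rceil,\qquad M=ApN,\qquad\eta=\sqrt{\frac{6\Lambda}p}.$$

Then $h\le3\Lambda$ and $M=\Omega(d^2/(\nu\varepsilon^2\Lambda^9))$. The assumption on $d$ gives $11h\eta\le1$, $A\nu\eta^2\le12$ and $\log A\le\Lambda$. By Hoeffding's inequality for random sign vectors, there are unit vectors $z_1,\dots,z_A\in\mathbb R^p$ with $|z_a^\top z_{a'}|\le\eta$ for $a\ne a'$.

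Let $u_1,\dots,u_p$ be the standard basis of $\mathbb R^p$. Our data set will be a subset of the $M$ points

$$x_{a,j,e}=\big(z_a\otimes(e,1),\ u_j\big)\in\mathbb R^{p(h+2)},\qquad a\in[A],\ j\in[p],\ e\in\{0,1\}^h .$$

Put $\gamma=1+11h\eta\in[1,2]$. For $a^*\in[A]$, $\xi\in\{0,1\}^h$, $k\in\{0,\dots,h\}$, $y\in\{\pm1\}^p$ and $s\in[-1/4,1/2]$, consider

$$w=\big(z_{a^*}\otimes(8\xi,\ s-8k-\gamma),\ \gamma y\big).$$

Its output on $x_{a,j,e}$ is

$$t=(z_a^\top z_{a^*})\big[8(\xi^\top e-k)+s-\gamma\big]+\gamma y_j,$$

and the square bracket has absolute value at most $11h$. There are three cases.

- If $a\ne a^*$, then $1\le y_jt\le1+22h\eta$. The loss is a quadratic polynomial in $s$ and is at most $\nu(22h\eta)^2$.
- If $a=a^*$ and $y_j=-1$, then $t\in8\mathbb Z+[-4.25,-1.5]$. This avoids $[-1,1]$, so the loss is again quadratic in $s$.
- If $a=a^*$ and $y_j=1$, then $t=8(\xi^\top e-k)+s$. The loss is quadratic in $s$ unless $\xi^\top e=k$, in which case it equals $1-2|s|+s^2$.

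The total loss of all $M$ points is at most

$$\Phi=pN(13h)^2+ApN\nu(22h\eta)^2\le Ch^2pN .$$

Let $c$ be an $\varepsilon$-coreset of a subset $E$ of these points, and put $\delta=c-1_E\in\mathbb R^M$. Then $|\sum_x\delta_x\ell(w^\top x)|\le\varepsilon\Phi$ for every $w$ above. Apply the third difference

$$\varphi\mapsto\varphi(\tfrac12)-3\varphi(\tfrac14)+3\varphi(0)-\varphi(-\tfrac14)$$

in the variable $s$. It vanishes on quadratics and equals 1 on $-2|s|$. Hence

$$\Big|\sum_{j:\,y_j=1}\ \sum_{e:\,\xi^\top e=k}\delta_{a^*,j,e}\Big|\le8\varepsilon\Phi .$$

Write $\hat\delta_{a,j}(\xi)=\sum_e(-1)^{\xi^\top e}\delta_{a,j,e}$. Add the inner sums over $k$ with signs $(-1)^k$. Choose $y$ to select first the $j$ with $\hat\delta_{a^*,j}(\xi)>0$, and then the others. This gives

$$\sum_j|\hat\delta_{a^*,j}(\xi)|\le16(h+1)\varepsilon\Phi .$$

Let $\mathcal H$ be the orthogonal map of $\mathbb R^M$ that sends $\delta$ to $\hat\delta/\sqrt N$, and let $\alpha=1/100$. Summing over $a^*$ and $\xi$, and taking $c_0$ small enough, we get

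$$\|\mathcal H\delta\|_1\le C\varepsilon h^3\sqrt N\,M\le\alpha^2M .$$

So at most $\alpha M$ entries of $\mathcal H\delta$ exceed $\alpha$ in absolute value, and the others have Euclidean norm at most $\alpha\sqrt M$.

Suppose that $c$ has size at most $\alpha M$. Then $1_E$ is within $\alpha\sqrt M$ of a subspace spanned by at most $2\alpha M$ vectors, taken from the standard basis and the rows of $\mathcal H$. There are at most $2^{2\mathrm H_2(\alpha)M}$ such subspaces, where $\mathrm H_2$ is the binary entropy.

In each subspace, cover the ball of radius $\sqrt M$ by $(1+2/\alpha)^{2\alpha M}$ balls of radius $\alpha\sqrt M$. Two indicator vectors whose projections fall in the same small ball are within $4\alpha\sqrt M$ of each other, so they differ in at most $16\alpha^2M$ places. The number of sets $E$ with such a small coreset is therefore at most

$$2^{2\mathrm H_2(\alpha)M}\,(1+2/\alpha)^{2\alpha M}\,2^{\mathrm H_2(16\alpha^2)M}<2^{M/2}.$$

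Any other $E$ needs more than $\alpha M$ instances. □

### Positive tolerance and maximum margin clustering

The remaining cases follow from the convex position argument familiar for one-sided losses (Munteanu et al. 2018).

**Proposition 1.** *If $\theta>0$ or $\nu=0$, then for every $m\ge2$ there are $m$ points in the plane for which every $\varepsilon$-coreset has size $m$.*

*Proof.* Let $\tau=\sqrt\theta$ if $\theta>0$, and $\tau=1/2$ otherwise. Take distinct $u_i\in[0,\tau]$ and put $x_i=(u_i,1+u_i^2)$. For $w=\gamma(-2u_j,1)$ with $\gamma>0$, we have

$$w^\top x_i=\gamma\big(1-u_j^2+(u_i-u_j)^2\big).$$

These outputs are positive, their ratios are at most $(1+\tau^2)/(1-\tau^2)$, and the smallest occurs only at $i=j$. Choose $\gamma$ so that the second smallest equals $1-\theta$. Then $x_j$ is the only point with positive loss, so $c_j>0$. □

## Conclusions

We have shown that ODMC with zero tolerance can be summarized, for all hyperplanes at once, by $\tilde\Theta(d^2/(\nu\varepsilon^2))$ instances in the worst case. Compared with least squares, the unknown labels cost a factor $d$. Moving toward maximum margin clustering costs a further factor $1/\nu$, and a positive tolerance makes compression impossible in general.

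Two questions remain open. One is whether the optimal size can be reached in polynomial time. The other is whether the logarithmic factors can be removed.

## References

Alishahi, M.; Munteanu, A.; Omlor, S.; and Phillips, J. M. 2026. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41(6).

Bourgain, J.; Lindenstrauss, J.; and Milman, V. 1989. Approximation of zonoids by zonotopes. *Acta Mathematica* 162.

Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. In *ITCS*.

Har-Peled, S. 2004. No coreset, no cry. In *FSTTCS*.

Hsieh, J.-T.; Lee, D. Z.; Mohanty, S.; Putterman, A.; and Zhang, R. Y. 2025. Sparsifying Cayley graphs on every group. arXiv preprint.

Jambulapati, A.; Lee, J. R.; Liu, Y. P.; and Sidford, A. 2024. Sparsifying generalized linear models. In *STOC*.

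Jansen, B. M. P., and Pieterse, A. 2019. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory* 11(4).

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Li, Y., and Tai, W. M. 2025. Near-optimal active regression of single-index models. arXiv:2502.18213.

Li, Y.; Wang, R.; and Woodruff, D. P. 2021. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing* 50(4).

Munteanu, A.; Schwiegelshohn, C.; Sohler, C.; and Woodruff, D. P. 2018. On coresets for logistic regression. In *NeurIPS*.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Tan, Z.-H.; Zhang, T.; and Wang, W. 2019. Coreset stochastic variance-reduced gradient with application to optimal margin distribution machine. In *AAAI*.

Tukan, M.; Wu, X.; Zhou, S.; Braverman, V.; and Feldman, D. 2022. New coresets for projective clustering and applications. In *AISTATS*.

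Xu, L.; Neufeld, J.; Larson, B.; and Schuurmans, D. 2005. Maximum margin clustering. In *Advances in Neural Information Processing Systems 17*.

Zhang, T., and Zhou, Z.-H. 2018. Optimal margin distribution clustering. In *AAAI*.
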